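# Selecting Kernel Prototypes Online by Annealing the Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel representation can be adapted to a stream by keeping $b$ prototypes and swapping one out whenever this raises a regularized log-determinant. Submodularity guarantees half of the optimal value, whatever the regularizer $\lambda$. We ask how $\lambda$ affects this search, and whether swaps should be judged with the same $\lambda$ that scores the result. We first determine the worst-case ratio of the swap rule exactly, for every $\lambda$. At $\lambda=1$ it is the binary logarithm of the golden ratio, $0.694\ldots$, and it falls to $1/2$ as $\lambda\to0$. We then show that starting from a large regularizer and lowering it gradually gives a ratio of at least $0.709$ for every $\lambda$, and at least $0.77$ for $\lambda\ge1$. This exceeds the $1-1/e$ guarantee of offline greedy selection, with only $b$ stored prototypes and a number of coverage times that is independent of $b$. Finally, we prove that, uniformly in $\lambda$, no fixed monotone spectral criterion that separates over blocks can beat $1/\sqrt2<0.708$, and no schedule of regularizers can reach $0.761$.

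## 1. Introduction

A kernel representation describes an observation by its similarities to a small set of prototypes. A standard measure of the quality of that set is the regularized log-determinant of its kernel matrix, which is also, up to scale, the information gain of a Gaussian process (Srinivas et al., 2010). In continual learning the prototypes must be chosen from an unending stream, and a discarded observation is lost.

Schlegel et al. (2017) proposed a swap rule for this setting, called OnlineGreedy, building on Gomes & Krause (2010). If the stream keeps covering the observation space, the rule reaches half of the optimal value, up to small additive terms. Their proof uses only monotonicity and submodularity, so the regularizer plays no part in the ratio. Yet the regularizer has two roles: it defines the objective, and it determines which sets the search can get stuck at. Nothing forces us to use one value for both.

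Existing results do not say what is lost by doing so. For general monotone submodular functions, the ratio $1-1/e$ is attained by greedy selection (Nemhauser et al., 1978), by multi-pass streaming (Norouzi-Fard et al., 2018), and by local search on an auxiliary criterion (Filmus & Ward, 2014). It cannot be improved with polynomially many evaluations (Nemhauser & Wolsey, 1978). It is also the best published ratio that we know for the log-determinant over all kernels, even offline. Bounds based on curvature (Sharma et al., 2015; Sviridenko et al., 2017) return to $1-1/e$ when some observation is nearly redundant.

Analyses specific to determinants give additive bounds on the logarithm. The convex relaxation of Nikolov (2015) loses about $b$, which at $\lambda=1$ exceeds the whole range of the objective. The swap rule is the exchange method of Fedorov (1972). Madan et al. (2019) and Lau & Zhou (2021) analyze it when the budget is at least the feature dimension. Li & Xie (2020) and Li et al. (2024) bound its additive loss for smaller budgets, and Ipsen & Saibaba (2026) study it through submodularity.[^1] Improved guarantees for exchange methods meet obstacles built from Hadamard matrices (Brown et al., 2022; Bansal & Xu, 2026), a device that we also use.

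In this work, we derive an inequality that compares a set that is stable under one regularizer with the optimum under another. With equal regularizers, it yields the exact ratio of OnlineGreedy. With unequal ones, it shows that a stable set that is far from optimal must have a large effective dimension. Effective dimension is the rate at which the log-determinant grows as the regularizer falls, so lowering the regularizer turns this deficiency into progress. The pattern of local search on a slowly changing objective, analyzed by a differential inequality, comes from Oveis Gharan & Vondrák (2011). They vary the noise in the multilinear extension of a submodular function. Varying the regularizer instead gives a deterministic online rule that passes $1-1/e$. We close with two limits, one of which separates annealing from all fixed monotone criteria of a natural class.

[^1]: Li et al. (2024) is closest to Section 4. Their additive bound is expressed through the largest squared norm of a point. We bound the loss through the value already attained, which is what produces a sharp ratio.

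## 2. Using the log-determinant on a stream

Let $k$ be a positive semidefinite kernel with feature map $\phi$ and $k(\mathbf x,\mathbf x)\le1$. Fix $\lambda>0$, and write $s=1/\lambda$ and $\kappa=1+s$. The objective is

$$g(S)=\log\det(\mathbf I+\mathbf K_S/\lambda).$$

On sets of size $b$ it differs from $\log\det(\mathbf K_S+\lambda\mathbf I)$ by a constant. The two agree at $\lambda=1$, the value used in the experiments of Schlegel et al. (2017).

OnlineGreedy takes a criterion and a threshold. It starts from the first $b$ observations, and we count steps from then on. When an observation arrives that is not already a prototype, it finds the best prototype to replace. It makes the swap if the criterion rises by at least the threshold. We write $S_t$ for the prototypes after step $t$. Repeated arrivals may be treated as the same point or as new points; the proofs cover both conventions.

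**Assumption 1** (Coverage)**.** *The stream is divided into consecutive windows of $\rho$ steps, and each window contains a set $O$ with $|O|\le b$ and $g(O)\ge\Gamma$.*

For repeated passes over a dataset, $\Gamma$ is the optimal value $g(S^*)$. If each window contains a nearby observation for each point of $S^*$, and these observations are distinct, then Lemma 2 of Schlegel et al. (2017) gives $\Gamma=g(S^*)-b\epsilon_r$, where $\epsilon_r$ is their coverage error. Their assumption does not ask for distinct observations. Ours does, but it allows $O$ to change arbitrarily between windows.

For a *level* $u>0$, let $g_u$ be the objective with regularizer $\lambda/u$, so that $g_1=g$. With $\mathbf v_{\mathbf x}=\phi(\mathbf x)/\sqrt\lambda$, define

$$\mathbf X_S=\sum_{\mathbf z\in S}\mathbf v_{\mathbf z}\mathbf v_{\mathbf z}^\top,\qquad \mathbf A_S=\mathbf I+u\mathbf X_S,\qquad g_u(S)=\log\det\mathbf A_S,$$

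$$\tau_S(\mathbf x)=u\,\mathbf v_{\mathbf x}^\top\mathbf A_S^{-1}\mathbf v_{\mathbf x},\qquad d_u(S)=\operatorname{tr}(\mathbf I-\mathbf A_S^{-1})=\sum_{\mathbf z\in S}\tau_S(\mathbf z).$$

The quantity $d_u(S)$ is the effective dimension. We use three elementary facts.

- **(F1)** Adding $\mathbf x$ to $S$ changes $g_u$ by $\log(1+\tau_S(\mathbf x))$, and removing $\mathbf z\in S$ changes it by $\log(1-\tau_S(\mathbf z))$. Moreover, $\tau_S(\mathbf x)$ is at most $us$ and does not increase as $S$ grows.
- **(F2)** Adding a point raises each of $g_u$ and $d_u$ by an amount in $[0,us]$.
- **(F3)** For fixed $S$, $\partial_u g_u(S)=d_u(S)/u$. As $u$ grows, $d_u(S)$ is nondecreasing and $d_u(S)/u$ is nonincreasing.

The first two follow from the rank-one update formulas, and the third from expressing $g_u$ and $d_u$ through the eigenvalues of $\mathbf X_S$.

For $|S|=b$, let $G_u(S)=1-d_u(S)/b$. This is the mean eigenvalue of $(\mathbf I+u\mathbf K_S/\lambda)^{-1}$. For $u\le1$, the AM–GM inequality and (F1) give

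$$G_u(S)\ \ge\ e^{-g_u(S)/b}\ \ge\ \frac1{1+us}\ \ge\ \frac1\kappa. \tag{1}$$

## 3. Comparing two regularizers

In this section, we bound the value of any set at level $1$ in terms of the prototypes at a level $u\in(0,1]$. The first step is a determinant inequality that does not involve the feature dimension.

**Lemma 1.** *Let $U$ and $O$ be finite sets with $|O|\le b$. Suppose that $R\ge1$ and*

$$R\ \ge\ 1-\frac{d_u(U)}b+\frac1{ub}\sum_{\mathbf x\in O}\tau_U(\mathbf x).$$

*Then $g(O)\le g_u(U)+b\log R$.*

**Proof:** Work in a Euclidean space of dimension $n\ge b$ containing all the vectors involved. Let $E$ be a $b$-dimensional subspace containing the vectors of $O$, and let $\mathbf B$ be the compression of $\mathbf A_U^{-1}$ to $E$. Write $y_1\le\dots\le y_n$ for the eigenvalues of $\mathbf A_U^{-1}$, and $\beta_1\le\dots\le\beta_b$ for those of $\mathbf B$. By interlacing, $y_j\le\beta_j\le1$.

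The operator $\mathbf B(\mathbf I+\mathbf X_O)/R$ on $E$ has positive eigenvalues. Applying $\log y\le y-1$ to each of them gives

$$g(O)\le b\log R-b+\frac1R\Big(b+\frac1u\sum_{\mathbf x\in O}\tau_U(\mathbf x)\Big)+\sum_{j=1}^b\zeta(\beta_j),$$

where $\zeta(y)=-\log y-(1-y)/R$. Since $R\ge1$, the function $\zeta$ is nonincreasing and nonnegative on $(0,1]$. Therefore

$$\sum_{j=1}^b\zeta(\beta_j)\le\sum_{j=1}^n\zeta(y_j)=g_u(U)-\frac{d_u(U)}R.$$

Substituting this and using the hypothesis on $R$ completes the proof. ■

Now fix $\epsilon\in(0,1/4]$, and run OnlineGreedy with criterion $g_u$ and threshold $\epsilon u$. Call a window *quiet* if at most $\epsilon b/\kappa^2$ swaps occur in it. Because $0\le g_u\le ubs$, there are at most $bs/\epsilon$ swaps at this level. Hence there is a quiet window among any

$$M=\lceil\kappa^3/\epsilon^2\rceil$$

windows. Allowing some swaps in a quiet window is what keeps $M$ independent of $b$.

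Define

$$P_u(G)=G+\frac{1-G}{uG},\qquad G\in(0,1].$$

For $u\le1$ this function is strictly decreasing in $G$. It satisfies $P_u(G)\ge G+1/G-1\ge1$, and hence also $1/G\le2P_u(G)$.

**Lemma 2.** *Under Assumption 1, if $S$ is the set of prototypes at the end of a quiet window at level $u\le1$, then*

$$\frac\Gamma b-9\epsilon\ \le\ \frac{g_u(S)}b+\log P_u(G_u(S)).$$

**Proof:** Let $m$ be the number of swaps in the window, and let $O$ be the set from Assumption 1. Let $U$ consist of all points that are prototypes at some time in the window, including its start. Then $|U\setminus S|\le m$, and all but at most $2m$ points of $U$ are prototypes throughout.

Put $G=G_u(S)$ and $G'=1-d_u(U)/b$. By (1), $ms/b\le\epsilon/\kappa\le\epsilon G$. So (F2) gives

$$g_u(U)\le g_u(S)+\epsilon b,\qquad (1-\epsilon u)G\le G'\le G.$$

Let $C$ be the points of $O$ that are prototypes throughout, and let $\sigma=\sum_{\mathbf z\in C}\tau_U(\mathbf z)$. Consider $\mathbf x\in O\setminus U$. It was rejected by some prototype set $T$ with $C\subseteq T\subseteq U$. Let $w=\min_{\mathbf z\in T}\tau_T(\mathbf z)$. Averaging over $T$, and over $T\setminus C$, gives

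$$w\le1-G',\qquad w\le\frac{d_u(U)-\sigma}{b-|C|}.$$

By (F1), replacing the minimizer by $\mathbf x$ would have changed $g_u$ by at least $\log[(1-w)(1+\tau_U(\mathbf x))]$. This is less than $\epsilon u$, so

$$\tau_U(\mathbf x)\le\frac{e^{\epsilon u}-1+w}{1-w}\le\frac1{G'}\Big(e^{\epsilon u}-1+\frac{d_u(U)-\sigma}{b-|C|}\Big).$$

There are at most $b-|C|$ such points. The points of $C$ contribute $\sigma\le\sigma/G'$ to $\sum_{\mathbf x\in O}\tau_U(\mathbf x)$, and the remaining points of $O$ contribute at most $2mus$. In total,

$$\sum_{\mathbf x\in O}\tau_U(\mathbf x)\le b\Big(\frac{e^{\epsilon u}}{G'}-1\Big)+2mus\le b\Big(\frac{1+3\epsilon u}G-1\Big)+2\epsilon ub,$$

where we used $e^y/(1-y)\le1+3y$ on $[0,1/4]$. It follows that

$$G'+\frac1{ub}\sum_{\mathbf x\in O}\tau_U(\mathbf x)\le P_u(G)+\frac{3\epsilon}G+2\epsilon\le(1+8\epsilon)P_u(G).$$

Apply Lemma 1 with $R=(1+8\epsilon)P_u(G)$. ■

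## 4. The exact ratio of OnlineGreedy

We first take $u=1$, which is the original algorithm. Let $a>0$ solve $a+a^2=1/\lambda$, and define

$$r(\lambda)=\frac{\log(1+a)}{\log(1+a+a^2)}.$$

At $\lambda=1$, the number $1+a$ is the golden ratio and the denominator is $\log2$.

| $\lambda$ | $10$ | $1$ | $0.5$ | $0.1$ | $0.01$ | $\to0$ |
|---|---|---|---|---|---|---|
| $r(\lambda)$ | $0.920$ | $0.694$ | $0.631$ | $0.546$ | $0.510$ | $1/2$ |

**Theorem 3.** *Under Assumption 1, OnlineGreedy with criterion $g$ and threshold $\epsilon$ satisfies, for all $t\ge\rho M$,*

$$g(S_t)\ge r(\lambda)\,\Gamma-9\epsilon b.$$

*For every $\lambda$, the constant $r(\lambda)$ is the best possible as $b\to\infty$. This remains so for normalized kernels, for arbitrarily small thresholds, and when $o(b)$ prototypes may be exchanged at once.*

**Proof:** *The guarantee.* Since $g(S_t)$ never decreases, it is enough to consider the set $S$ at the end of the first quiet window. Put $f=g(S)/b$ and $\gamma=\Gamma/b-9\epsilon$. By Lemma 2 and the bound $G_1(S)\ge e^{-f}$,

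$$\gamma\le f+\chi(f),\qquad\text{where }\chi(f)=\log(e^f+e^{-f}-1). \tag{2}$$

The quotient $\chi(f)/f$ is nondecreasing. Indeed, $\chi(0)=0$ and $\chi''(f)$ has the sign of $2-\cosh f$, so $\chi$ is convex on $[0,\log2]$. For $f\ge\log2$, we have $\chi'(f)\ge1\ge\chi(f)/f$.

Let $f_0=\log(1+a)$, so that $f_0+\chi(f_0)=\log\kappa$. If $f\le f_0$, then (2) gives $\gamma\le f/r(\lambda)$. If $f>f_0$, then $f>r(\lambda)\log\kappa\ge r(\lambda)\gamma$, because $\Gamma\le b\log\kappa$.

*Tightness.* Fix $c$ with $a<c<s$, and let $b=4^m$. With $\mathbf J$ denoting an all-ones matrix, $2^{-m}(\mathbf J_4-2\mathbf I_4)^{\otimes m}$ is orthogonal. Its rows $\mathbf h_1,\dots,\mathbf h_b$ have entries $\pm b^{-1/2}$, and each row sums to $1$. Add one coordinate $\mathbf e_0$, and define $S=\{\mathbf z_i\}$ and $O=\{\mathbf x_j\}$ by

$$\mathbf v_{\mathbf z_i}=\sqrt c\,\mathbf e_i+\sqrt{s-c}\,\mathbf e_0,\qquad \mathbf v_{\mathbf x_j}=\sqrt s\,\mathbf h_j.$$

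All squared norms equal $s$, so the kernel is normalized. We have $g(O)=b\log\kappa$ and $g(S)=b\log(1+c)+O(\log b)$.

Remove $p\ge1$ points from $S$, leaving $T$. Restoring them gains at least $p\log(1+c)$, because each has a private coordinate. The Gram matrix of the vectors of $T$ is $c\mathbf I+(s-c)\mathbf J$, and

$$\big((1+c)\mathbf I+(s-c)\mathbf J\big)^{-1}\succeq\frac1{1+c}\Big(\mathbf I-\frac{\mathbf J}{b-p}\Big).$$

The Woodbury identity then gives

$$\tau_T(\mathbf x_j)\le s-\frac{cs}{1+c}(1-\delta)=\frac{s(1+c\delta)}{1+c},\qquad\delta=\frac pb+\frac{(1+p/\sqrt b)^2}{b-p}.$$

If $p=o(b)$, then $\delta\to0$. Since $s<c(1+c)$, we get $\tau_T(\mathbf x_j)<c$ for large $b$. By (F1), adding $p$ points of $O$ to $T$ gains less than $p\log(1+c)$. So every such exchange strictly lowers $g$.

On the stream that presents $S$ and then cycles through $O$, the algorithm keeps $S$ forever. Let $b\to\infty$ and then $c\downarrow a$. ■

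At $\lambda=1$, the guarantee is reached after $\lceil8/\epsilon^2\rceil$ windows. The bound of Schlegel et al. (2017) asks for $g(S^*)/\epsilon$ windows, which can grow linearly in $b$.

## 5. Annealing the regularizer

In the example above, every newcomer has more variance outside the shared direction than any prototype. It is rejected because the prototypes together explain much of that variance. A larger regularizer discounts what they explain, and lets the newcomer in. Algorithm 1 therefore begins with a large regularizer, and lowers it each time the prototypes settle.

> **Algorithm 1** AnnealedGreedy
>
> **Input:** accuracy $\epsilon$, window length $\rho$
>
> $N\leftarrow\lceil\epsilon^{-1}\log(\kappa/\epsilon)\rceil$, $\ u\leftarrow e^{-\epsilon N}$, $\ S\leftarrow$ the first $b$ observations
>
> **for** each window **do**
>
> &emsp;update $S$ by OnlineGreedy, with criterion $g_u$ and threshold $\epsilon u$
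>
> &emsp;**if** the window was quiet and $u<1$ **then** $u\leftarrow e^{\epsilon}u$

The algorithm stores $b$ prototypes and makes at most one swap per step. All $b$ candidate swaps can be evaluated in $O(b^2)$ operations, by bordering the inverse of $\mathbf I+u\mathbf K_S/\lambda$ and reading its diagonal. The only cost beyond exact OnlineGreedy is to recompute that inverse $N$ times. Unlike OnlineGreedy, it needs to know $\rho$.

We can now prove the main result.

**Theorem 4.** *Under Assumption 1, for all $t\ge\rho M(N+1)$, AnnealedGreedy satisfies*

$$g(S_t)\ge0.709\,\Gamma-11\epsilon b.$$

*If $\lambda\ge1$, the constant $0.709$ can be replaced by $0.77$. For every $\lambda$, with $\alpha=g(S_t)/b$,*

$$\frac\Gamma b-11\epsilon\ \le\ \alpha+\log\Big(\alpha+\frac1{1+\alpha}\Big). \tag{3}$$

**Proof:** Put $\gamma=\Gamma/b-11\epsilon$. Let $u_j=e^{-\epsilon(N-j)}$ for $0\le j\le N$, and let $S^j$ be the set at the end of the first quiet window at level $u_j$. The set $S^N$ is reached within $M(N+1)$ windows, and $g$ does not decrease afterwards. The right side of (3) is increasing in $\alpha$, so it suffices to prove all claims for $S^N$.

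**Step 1: A continuous path.** Set $S(u)=S^j$ for $u_j\le u<u_{j+1}$, with $S(1)=S^N$ and $S(u)=S^0$ for $u<u_0$. Define

$$f(u)=g_u(S(u))/b,\qquad G(u)=G_u(S(u)),\qquad R(u)=e^{\gamma-f(u)}.$$

Swaps only raise the current criterion, so the finitely many jumps of $f$ are upward. Between jumps, (F3) gives $f'=(1-G)/u$. Also $f(0+)=0$. We claim that

$$R(u)\le P_u(G(u))\qquad\text{for all }u\in(0,1]. \tag{4}$$

At the levels themselves, Lemma 2 gives $R(u_j)\le e^{-2\epsilon}P_{u_j}(G(u_j))$.

For $u_j<u<u_{j+1}$, we have $R(u)\le R(u_j)$ and $G(u)\le G(u_j)$. Hence

$$P_u(G(u))\ge P_u(G(u_j))\ge e^{-\epsilon}P_{u_j}(G(u_j)),$$

and (4) follows.

For $u<u_0$, note that $f(u_0)\le u_0s\le\epsilon$. Thus $R(u)\le e^\epsilon R(u_0)$, and $G(u_0)\ge e^{-\epsilon}$ by (1). By (F3),

$$P_u(G(u))\ge G(u_0)+\frac{1-G(u_0)}{u_0}\ge G(u_0)\,P_{u_0}(G(u_0)),$$

and (4) follows again.

**Step 2: Integrating along the path.** The function $uR(u)-f(u)$ starts at $0$ and jumps only downward. Between jumps its derivative is $RG-(1-G)/u$, which is at most $G^2$ by (4). Therefore

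$$R(1)\le f(1)+\int_0^1G(u)^2\,du. \tag{5}$$

**Step 3: Bounding the integral.** If $R(1)\le1$, then $f(1)\ge\gamma$ and all claims hold. Otherwise, let

$$Q(\theta)=\theta+\frac1{1+\theta},$$

which increases from $1$ to $\infty$ on $[0,\infty)$. Fix $\theta>0$ with $Q(\theta)<R(1)$. With $D=\theta(2+\theta)$, define

$$G_0(u)=\frac{1+\theta u}{1+Du},\qquad R_0(u)=P_u(G_0(u))=G_0(u)+\frac{\theta(1+\theta)}{1+\theta u}.$$

Then $R_0(1)=Q(\theta)<R(1)$. The negative logarithmic derivatives of the two summands of $R_0$ are

$$\frac D{1+Du}-\frac\theta{1+\theta u}\qquad\text{and}\qquad\frac\theta{1+\theta u}.$$

For $u\le1$, both are at most $\theta(1+\theta)/(1+Du)$, which equals $(1-G_0)/u$. Hence

$$-R_0'/R_0\le(1-G_0)/u. \tag{6}$$

Wherever $R\ge R_0$, inequality (4) and the monotonicity of $P_u$ give $G\le G_0$. By (6), the quotient $R/R_0$ is therefore nonincreasing on any interval where $R\ge R_0$.

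Suppose that $R<R_0$ somewhere, and let $\bar u>0$ be the supremum of such points. On $(\bar u,1]$ we have $R/R_0\ge R(1)/R_0(1)>1$. Since $R$ is nonincreasing and $R_0$ is continuous, $R>R_0$ also holds at $\bar u$ and slightly to its left, including when $\bar u=1$. This contradicts the choice of $\bar u$. So $G\le G_0$ on all of $(0,1]$.

Now

$$G_0(u)=\frac1{2+\theta}\Big(1+\frac{1+\theta}{1+Du}\Big),\qquad\int_0^1\frac{(1+\theta)^2}{(1+Du)^2}\,du=1.$$

The triangle inequality in $L^2[0,1]$ gives $\int_0^1G^2\le4/(2+\theta)^2$.

**Step 4: The ratio.** Insert this bound in (5), and let $\theta$ increase to the solution of $Q(\theta)=R(1)$. For that solution,

$$\gamma-f(1)=\log Q(\theta),\qquad f(1)\ge F(\theta):=Q(\theta)-\frac4{(2+\theta)^2}.$$

Since $F(\theta)\ge\theta$, we have $\theta\le f(1)$, which proves (3).

Lemma 7 in Appendix A shows that $F\ge2.44\log Q$. Hence $f(1)\ge(2.44/3.44)\gamma\ge0.709\gamma$.

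Finally, let $\lambda\ge1$, so that $\gamma\le\log2$. If $\theta\le0.51$, Lemma 7 gives $f(1)\ge(3.35/4.35)\gamma\ge0.77\gamma$. If $\theta>0.51$, then $f(1)\ge F(0.51)>0.537>0.77\log2$, because $F$ is increasing. ■

The bounds (2) and (3) have the same form. For prototypes of average value $\alpha$, the loss per prototype is at most $\log Q(e^\alpha-1)$ without annealing, and at most $\log Q(\alpha)$ with it. For large $\alpha$, the first is about $\alpha$ and the second is about $\log\alpha$. Thus, in the regime where OnlineGreedy can lose half of the value, the ratio of AnnealedGreedy tends to $1$.

## 6. Limits of other criteria and schedules

One might hope to replace the schedule by a single better criterion. The block-diagonal implementation of Schlegel et al. (2017) requires a criterion that adds over diagonal blocks. If such a criterion depends only on eigenvalues, then applying it to diagonal matrices shows that it has the form

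$$\Psi(S)=\operatorname{tr}\psi(\mathbf K_S/\lambda).$$

We consider all continuous nondecreasing $\psi$ with $\psi(0)=0$, and we allow $\psi$ to depend on $\lambda$.

Call a set *stable* if no single swap strictly raises the criterion. Say that $\Psi$ *has ratio $r$* if, for every budget $b$ and every finite instance with $k(\mathbf x,\mathbf x)\le1$, each stable set $S$ of size $b$ satisfies $g(S)\ge r\max_{|O|\le b}g(O)$.

**Theorem 5.** *For every $r>1/\sqrt2$, there is a $\lambda_0>0$ such that no such criterion has ratio $r$ when $\lambda\le\lambda_0$.*

**Proof:** Suppose that $\Psi$ has ratio $r\le1$, and let $s=1/\lambda$ be large. We derive two incompatible bounds on $\psi(2s)/\psi(1)$.

*Repeated prototypes force slow growth.* Let $b=\lceil3\log(1+2s)\rceil$ and $0<y\le2s$. Let $S$ consist of $b$ points with the same vector $\mathbf v$, where $\|\mathbf v\|^2=y/b$. Let $O$ consist of $b$ points whose vectors are orthonormal and orthogonal to $\mathbf v$. Then

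$$\frac{g(S)}{g(O)}=\frac{\log(1+y)}{b\log2}<\frac12,$$

so $S$ cannot be stable. This means that

$$\psi(y)-\psi\big(y(1-1/b)\big)<\psi(1).$$

In particular, $\psi(1)>0$. Applying the inequality $\lceil b\log(2s)\rceil$ times, starting at $y=2s$, gives $\psi(2s)/\psi(1)=O(\log^2s)$.

*Orthogonal prototypes force fast growth.* Fix $r'\in(1/\sqrt2,r)$. Take $c>0$, define $\nu$ by $1+\nu=(1+c)^{1/r'}$, and suppose that $\nu\le s$. Let $S$ have vectors $\sqrt c\,\mathbf e_i$, and let $O$ have vectors $\sqrt\nu\,\mathbf h_j$, with $\mathbf h_j$ as in Theorem 3. Then $g(S)/g(O)=r'$, so $S$ is not stable for any $b=4^m$.

Every swap replaces two eigenvalues equal to $c$ by two eigenvalues with sum $c+\nu$ and product $c\nu/b$. Letting $b\to\infty$ gives

$$\psi(c+\nu)\ge2\psi(c).$$

Iterate this with $c_0=1$ and $c_{i+1}=c_i+\nu_i$. Since $\log(1+c_{i+1})\le\log(1+c_i)/r'+\log2$, we have $\log(1+\nu_i)\le C(r')^{-i}$, where $C$ depends only on $r'$. Let $n$ be the first index with $\nu_n>s$. Then $c_n\le2s$ and $(r')^{-n}\ge(\log s)/C$, so

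$$\frac{\psi(2s)}{\psi(1)}\ge2^n\ge\Big(\frac{\log s}C\Big)^{\log2/\log(1/r')}.$$

The exponent exceeds $2$. This contradicts the first bound once $s$ is large, uniformly in $\psi$. ■

Since $0.709>1/\sqrt2$, annealing has a strictly better worst case over $\lambda$ than all these criteria. Schedules have a limit of their own, because one set can be stable for all regularizers at once.

**Theorem 6.** *For every $r>\log(17/5)/\log5=0.7603\ldots$ and all sufficiently small $\lambda$, there are sets $S$ and $O$ of size $b$, with $k(\mathbf x,\mathbf x)\le1$, such that:*

1. *$g(S)<r\,g(O)$;*
2. *every swap of a point of $S$ for a point of $O$ strictly lowers $g_u$, for every $u>0$.*

The proof is in Appendix B. On the stream that presents $S$ and then cycles through $O$, no swap is ever made. This holds for any schedule of regularizers, even an adaptive or random one, and for any nonnegative mixture of the criteria $g_u$.

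## 7. Conclusion

We determined the worst-case ratio of swap-based prototype selection for every regularizer. We then showed that lowering the regularizer gradually raises the ratio to at least $0.709$, above the general submodular bound, without storing more prototypes. No fixed monotone spectral criterion that separates over blocks achieves this uniformly in $\lambda$.

The best uniform ratio for a schedule lies between $0.709$ and $0.761$, and we have not determined it. Our results are theoretical and assume that swaps are evaluated exactly. Whether the improvement survives a block-diagonal approximation of the kernel matrix remains open.

## A. Constants for the annealed ratio

Recall that $Q(\theta)=\theta+1/(1+\theta)$ and $F(\theta)=Q(\theta)-4/(2+\theta)^2$.

**Lemma 7.** *We have $F\ge2.44\log Q$ on $[0,\infty)$, and $F\ge3.35\log Q$ on $[0,0.51]$.*

**Proof:** Let $h=F-(1+c)\log Q$. Then $h(0)=0$ and

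$$h'=Q'\Big(1-\frac{1+c}Q\Big)+\frac8{(2+\theta)^3}.$$

Multiplying $h'$ by the positive quantity $(1+\theta)^2(1+\theta+\theta^2)(2+\theta)^3$ gives the polynomial

$$8+(24-16c)\theta+(32-48c)\theta^2+(40-56c)\theta^3+(40-32c)\theta^4+(24-9c)\theta^5+(8-c)\theta^6+\theta^7.$$

For $c=1.44$ and for $c=2.35$, its coefficients change sign twice. By Descartes' rule, it has at most two positive roots, counted with multiplicity. It is positive at $0$ and for large $\theta$.

**Case 1: $c=1.44$.** The polynomial is approximately $-3.28$ at $1.68$ and $8.04$ at $1.7$. So $h$ rises, falls to a local minimum in $(1.68,1.7)$, and then rises. Since $Q$ and $Q'$ are increasing, on that interval

$$h'\le\frac8{3.68^3}-Q'(1.68)\Big(\frac{2.44}{Q(1.7)}-1\Big)<0.01.$$

Also $F(1.7)>1.7781$ and $\log Q(1.7)<0.7278$, so $h(1.7)>0.002$. The local minimum therefore exceeds $0.002-0.02\cdot0.01>0$.

**Case 2: $c=2.35$.** Here $h'(0.51)<0$, so on $[0,0.51]$ the function $h$ rises and then falls. Since $F(0.51)>0.537$ and $\log Q(0.51)<0.159$, we have $h(0.51)>0$. ■

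## B. A set that is stable for every regularizer

In this section, we prove Theorem 6. We first choose two spectra, and then realize them by vectors. Let $\omega=12/5$, and write $\ell=1/u$. We use the classical integral

$$\frac2\pi\int_0^{\pi/2}\log(\ell+\omega^2\tan^2\xi)\,d\xi=2\log(\sqrt\ell+\omega). \tag{7}$$

Differentiating in $\ell$ gives

$$\frac2\pi\int_0^{\pi/2}\frac{\ell\,d\xi}{\ell+\omega^2\tan^2\xi}=\frac{\sqrt\ell}{\sqrt\ell+\omega}. \tag{8}$$

**Step 1: The spectra.** Fix $\eta\in(0,1)$ and a power of two $n\ge2$. For $1\le l<n$, set

$$\mu_l=\omega^2\tan^2\frac{\pi l}{2n},\qquad\nu_l=(1-\eta)(\mu_l+\omega^2).$$

Set $\mu_n=12\omega^2n^3$ and $\nu_n=0$. Write $\mathbb E$ for the average over $l$, and define

$$G=\mathbb E\frac\ell{\ell+\mu},\qquad T=\mathbb E\frac\nu{\ell+\mu}.$$

We claim that, for every $\ell>0$,

$$T\le(1-\eta)\frac{1-G}G. \tag{9}$$

First suppose that $\ell\le2\omega^2n^3$. Divide $[0,\pi/2]$ into $n$ equal cells. On cell $l<n$, the integrand of (8) is at least $\ell/(\ell+\mu_l)$. On the first half of the last cell, $\tan^2\xi\le4n^2$. So the average of the integrand over that cell is at least

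$$\frac\ell{2(\ell+4\omega^2n^2)}\ge\frac\ell{\ell+\mu_n}.$$

Hence $G\le\sqrt\ell/(\sqrt\ell+\omega)$, or equivalently $\omega^2G^2/\ell\le(1-G)^2$. It follows that

$$\frac T{1-\eta}\le\mathbb E\frac{\mu+\omega^2}{\ell+\mu}=1-G+\frac{\omega^2G}\ell\le\frac{1-G}G.$$

Now suppose that $\ell>2\omega^2n^3$. For $l<n$ we have $\mu_l+\omega^2\le\omega^2/\sin^2(\pi/2n)\le\omega^2n^2$. Thus $\ell T\le(1-\eta)\omega^2n^2$. On the other hand,

$$\ell(1-G)\ge\frac1n\cdot\frac{\ell\mu_n}{\ell+\mu_n}\ge\omega^2n^2.$$

This proves (9) in both cases.

**Step 2: The vectors.** Let $b\ge n$ be a power of four, and repeat each pair $(\mu_l,\nu_l)$ exactly $b/n$ times to obtain $b$ pairs. Let $\mathbf H$ be an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$. For signs $\sigma_l$ chosen below, define $S=\{\mathbf z_i\}$ and $O=\{\mathbf x_j\}$ by

$$\mathbf v_{\mathbf z_i}=\sum_lH_{il}\sqrt{\mu_l}\,\mathbf e_l,\qquad\mathbf v_{\mathbf x_j}=\sum_lH_{jl}\,\sigma_l\sqrt{\nu_l}\,\mathbf e_l.$$

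Their squared norms are $\mathbb E\mu$ and $\mathbb E\nu$, so $k(\mathbf x,\mathbf x)\le1$ once $\lambda$ is small enough. Moreover, $\mathbf X_S=\operatorname{diag}(\mu)$ and $\mathbf X_O=\operatorname{diag}(\nu)$. Hence $\tau_S(\mathbf z_i)=1-G$ and $\tau_S(\mathbf x_j)=T$.

By the rank-two determinant formula and (9), swapping $\mathbf z_i$ for $\mathbf x_j$ multiplies $\det\mathbf A_S$ by

$$G(1+T)+c_{ij}^2\le1-\eta(1-G)+c_{ij}^2,\qquad c_{ij}=\sum_lH_{il}H_{jl}\,\sigma_l\frac{\sqrt{\mu_l\nu_l}}{\ell+\mu_l}.$$

Choose the $\sigma_l$ uniformly at random. By Hoeffding's inequality and a union bound, some choice has the following property. For all $i,j$ and each of the $n$ groups of repeated pairs, the average of the signs $bH_{il}H_{jl}\sigma_l$ over the group has absolute value at most $\delta=O(\sqrt{n\log b/b})$. With $C=\max_l\sqrt{\nu_l/\mu_l}$, this gives

$$|c_{ij}|\le\delta C(1-G)\qquad\text{for every }\ell>0.$$

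Take $b$ so large that $\delta^2C^2<\eta$. Then every swap strictly lowers every $g_u$.

**Step 3: The values.** We have $g(S)/b=\mathbb E\log(1+\mu)$ and $g(O)/b=\mathbb E\log(1+\nu)$. The last pair contributes $O((\log n)/n)$. The other pairs form lower Riemann sums, up to $O(1/n)$, of increasing integrable functions. Letting $n\to\infty$ and then $\eta\to0$, formula (7) gives

$$\frac{g(S)}{g(O)}\longrightarrow\frac{\log(1+\omega)}{\log(\sqrt{1+\omega^2}+\omega)}=\frac{\log(17/5)}{\log5}.$$

This completes the proof. ■
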